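\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}

\title{One Scalar Sensor Suffices for Distributional Koopman Analysis of Almost Every Elliptic Diffusion on a Closed Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional Koopman operator is studied when particles are not tracked and only one scalar function of their state is measured. We fix any nonconstant smooth sensor on a closed connected manifold of any dimension. For elliptic diffusions with a prevalent smooth drift, we prove that the law of the sensor reading at a single positive time determines the entire distribution of the state. The density at that time depends on the sensor law H\"older continuously, with every exponent below one. If the sensor laws over a time interval are used, the dependence is Lipschitz. As a consequence, when the initial distributions are sufficiently varied, a truncated dynamic mode decomposition of sampled sensor moments recovers every nonzero eigenvalue of the stochastic Koopman operator, with no spurious eigenvalues away from zero. Semisimple eigenvalues converge at a rate arbitrarily close to the Monte Carlo rate. The constants depend on the system and are not explicit.
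\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Koopman analysis describes a nonlinear system through the linear evolution of its observables~\cite{koopman}. For a random system, the relevant operator is the stochastic Koopman operator (SKO)~\cite{cmm}, and its eigenvalues are commonly estimated from trajectories by dynamic mode decomposition (DMD)~\cite{wkr}. Many experiments on populations provide no trajectories. For such data, Oprea, Townsend, and Yang~\cite{oty} introduced the distributional Koopman operator (DKO), which acts on functions of probability distributions. They proved that, for a fixed dictionary and exact observations, the DMD matrix has a limit as the number of distributions grows. Among their future directions are finite-sample guarantees and systems that are only partially observed.

Partial observation and the lack of tracking are difficult to handle together. The usual remedy for an unmeasured state is to stack delayed readings of one sensor, as in Takens' theorem~\cite{takens,syc}. Forming a delay vector requires following a particle. This remains true of the measure-theoretic version of Botvinick-Greenhouse et al.~\cite{bomy}, which uses the joint law of the delayed readings. Without tracking, a sensor $q\colon M\to\R$ provides only the one-dimensional laws
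\[
\nu_t=q\#(T_t\pi),
\]
where $\pi$ is the initial distribution, $T_t$ is the transfer operator, and $\#$ denotes pushforward. We call $\nu_t$ the \emph{histogram} at time $t$, with no binning implied.

Several lines of work address parts of this problem. Zeng et al.~\cite{zeng} study when the output laws at all times determine $\pi$ for a linear system. Gy\"ongy~\cite{gyongy} shows that histograms obey a one-dimensional Fokker--Planck equation, but its coefficients depend on the unknown $\pi$. Closures that are independent of $\pi$ are usually approximate and rely on a separation of time scales~\cite{ll}. Observable operator models remove the projection error by using tracked data and a finite-rank assumption~\cite{wpn}. For distributions on the full state space, Ma et al.~\cite{disko} learn DKO observables, Lu et al.~\cite{koopcell} prove strong operator convergence of a snapshot estimator but not spectral convergence, and Botvinick-Greenhouse and Yang~\cite{by} identify maps from finitely many pairs of densities.

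In this work, we show that for almost every diffusion a histogram loses no information. Let $M$ be a closed connected Riemannian manifold, let $q$ be \emph{any} nonconstant smooth function, and consider the diffusion with generator $\Delta+b\cdot\nabla$. The following hold for a prevalent set of smooth drifts $b$, which depends on $q$ (see Theorem~\ref{thm:main}).
\begin{enumerate}
\item One histogram determines the density. For each $t>0$, $k\ge0$, and $0<\beta<1$, and all initial distributions $\pi,\pi'$,
\[
\|T_t\pi-T_t\pi'\|_{C^k(M)}\le C\,W_1(\nu_t,\nu_t')^{\beta},
\]
where $W_1$ is the Wasserstein distance on $\R$. With histograms from a time interval, one may take $\beta=1$ (see Theorem~\ref{thm:stable}).
\item After any positive time, histograms evolve autonomously, with no memory term. Their evolution is conjugate to $T_t$, so it carries the entire DKO (see Corollary~\ref{cor:closure}).
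\item If the random initial distributions satisfy the covariance bound~\eqref{eq:rich}, truncated DMD on sampled histograms recovers the nonzero spectrum of the SKO with multiplicities. From $\mathcal N$ scalar readings in total, semisimple eigenvalues have error $O(\mathcal N^{-1/2+\delta})$ with high probability, for any $\delta>0$ (see Theorem~\ref{thm:dmd}).
\end{enumerate}
The third result separates the two Koopman frameworks. For every reversible diffusion in dimension at least two, DMD along a tracked trajectory, with the same dictionary and no delays, converges to an incorrect spectrum (see Section~\ref{sec:sko}). We know of no earlier result that stably recovers a diffusion's density from the law of an arbitrary prescribed sensor. Our constants can be very large, and we make no claim about practical sample sizes.

The idea of the proof is that a weak, rapidly oscillating potential $V$ multiplies the evolving density by approximately $1+V$. We choose $V$ so that this multiplication sends the spatial modes of the density, through a random matrix, to different frequencies of the histogram. Since $T_t$ is extremely close to an operator of low rank, the rest of the density cannot cancel this signal. The other ingredients are classical: the smoothed analysis of least singular values~\cite{sst}, backward uniqueness~\cite{bt}, and the unique continuation and iteration methods of parabolic control theory~\cite{lin,lr,miller}.

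Section~\ref{sec:background} collects background material. Section~\ref{sec:recover} states the main theorem and derives stability and closure from it, and Section~\ref{sec:proof} proves it. Section~\ref{sec:dmd} treats DMD. Section~\ref{sec:examples} gives examples that delimit the results, and Section~\ref{sec:future} lists open questions.

\section{Background}\label{sec:background}

We recall the operators (Section~\ref{sec:ops}), describe the measurements and the meaning of ``almost every'' (Section~\ref{sec:sensors}), and list the standard estimates that we use (Section~\ref{sec:standard}).

\subsection{Diffusions and Their Koopman Operators}\label{sec:ops}

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$. A smooth vector field $b$ defines
\[
\mathcal L_b\phi=\Delta\phi+b\cdot\nabla\phi,\qquad A_bu=\mathcal L_b^*u=\Delta u-\dv(bu).
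\]
Every time-homogeneous elliptic diffusion with smooth coefficients has a generator $\mathcal L_b$ for a suitable metric. The SKO is $\mathcal S^b_t=e^{t\mathcal L_b}$ and the transfer operator is $T^b_t=e^{tA_b}$. We omit $b$ when it is clear, and identify measures with their densities when these exist.

\begin{definition}[DKO~\cite{oty}]
Let $H$ be the space of weakly continuous real functions on the set $\mathcal P(M)$ of probability measures. The DKO is the operator $\mathcal D_th=h\circ T_t$ on $H$.
\end{definition}

On linear observables $h(\pi)=\int\phi\,d\pi$, the DKO acts by $\phi\mapsto\mathcal S_t\phi$, and so it has the eigenvalues of the SKO there.

\subsection{Sensors and Prevalence}\label{sec:sensors}

We fix a nonconstant $q\in C^\infty(M)$. For a finite signed measure $\sigma$, the first $n$ cosine moments of its histogram form the vector
\[
Q_n\sigma=\Big(\int_M\cos(iq)\,d\sigma\Big)_{i=1}^n\in\R^n .
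\]
We write $|\cdot|$ for the Euclidean norm. Since $y\mapsto\cos(iy)$ is $i$-Lipschitz,
\begin{equation}\label{eq:QW}
|Q_n(\pi-\pi')|\le n^{3/2}\,W_1(q\#\pi,q\#\pi'),\qquad \pi,\pi'\in\mathcal P(M).
\end{equation}

\begin{definition}[Prevalence~\cite{hsy}]
A Borel subset $\mathcal G$ of a complete metric linear space is \emph{prevalent} if there is a random element $v$, with compactly supported law, such that $b_0+v\in\mathcal G$ almost surely for every $b_0$ in the space.
\end{definition}

Prevalent sets are dense and are closed under countable intersections. In finite dimensions they are the Borel sets of full Lebesgue measure.

\subsection{Standard Estimates}\label{sec:standard}

We write $\|\cdot\|$ for the $L^2(M)$ norm and for operator norms, and $\|\cdot\|_r$ for the $L^2$ Sobolev norm of order $r\in\R$. Constants $C,c>0$ may change from line to line. Let $e_1,e_2,\dots$ be a real orthonormal eigenbasis of $-\Delta$, ordered by eigenvalue, and let $\Pi_N$ project onto the first $N$ elements. Weyl's law and Sobolev embedding give, for $r\le r'$,
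\begin{equation}\label{eq:weyl}
\|e_k\|_{C^j}\le C_jk^{j+1},\qquad
\|(I-\Pi_N)w\|_r\le CN^{-(r'-r)/d}\|w\|_{r'},\qquad
\|\sigma\|_{-d}\le C\|\sigma\|_{\TV}.
\end{equation}
The usual parabolic smoothing estimate is
\begin{equation}\label{eq:smooth}
\|T^b_tw\|_{r'}+\|\mathcal S^b_tw\|_{r'}\le Ct^{-(r'-r)/2}\|w\|_r,\qquad r\le r',\quad 0<t\le1 .
\end{equation}
It follows from the case $b=0$ by Duhamel's formula, with $C$ uniform over drifts in a bounded subset of $C^\infty$. That formula also shows that $T_t^bw$ depends continuously on $b$.

We use the H\"older stability of the elliptic Cauchy problem (see~\cite[Sec.~3.3]{isakov} and~\cite{lr}). Combined with interior regularity, it takes the following form. For each $b$ and each nonempty open $U\subset M$, there are $C$ and $\theta\in(0,1)$ such that every solution of $\partial_y^2v+A_bv=0$ on $M\times(-2,2)$ with $v(\cdot,0)=0$ satisfies
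\begin{equation}\label{eq:cauchy}
\|\partial_yv(\cdot,0)\|\le C\,\|\partial_yv(\cdot,0)\|_{L^2(U)}^{\theta}\,\|v\|_{L^2(M\times(-2,2))}^{1-\theta}.
\end{equation}

\section{Recovering a Distribution from One Histogram}\label{sec:recover}

All our results follow from one inequality, which bounds an evolved density by finitely many moments of its histogram.

\subsection{Drifts Resolved by a Sensor}

For integers $\ell\ge1$, put $n_\ell=2^{42(d+1)\ell}$.

\begin{definition}[Resolved Drift]\label{def:resolved}
A drift $b$ is \emph{resolved} by $q$ if there are $C,c>0$ such that
\begin{equation}\label{eq:master}
\|T_tw\|\le \ell^{3\ell}\,|Q_{n_\ell}T_tw|+Ce^{-ct^2\ell^2}\|w\|
\end{equation}
for all $w\in L^2(M)$, all $0<t\le1$, and all integers $\ell\ge1$.
\end{definition}

What matters in~\eqref{eq:master} is that the remainder decays much faster in $\ell$ than $\ell^{3\ell}$ and $n_\ell$ grow.

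\begin{theorem}\label{thm:main}
For every nonconstant $q\in C^\infty(M)$, the drifts resolved by $q$ are prevalent among smooth vector fields, and also among smooth gradient fields. More precisely, let $O\subset M$ be an open set containing a point where $\nabla q\ne0$. There is a random potential $V$, supported in $O$ and with compactly supported law in $C^\infty(M)$, such that, for every smooth $b_0$, the drift $b_0+\nabla V$ is almost surely resolved by $q$.
\end{theorem}

The sensor is never perturbed, and the dynamics are perturbed only inside an arbitrarily small ball. The proof is in Section~\ref{sec:proof}.

\subsection{Stability of the Recovery}

We first put~\eqref{eq:master} in a form suited to a fixed time.

\begin{lemma}\label{lem:fixed}
Let $b$ be resolved by $q$, and fix $t,\alpha>0$. For all sufficiently small $\eps>0$, all $n\ge\eps^{-\alpha}$, and all finite signed measures $\sigma$,
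\[
\|T_t\sigma\|\le\eps^{-\alpha}|Q_nT_t\sigma|+\eps\|\sigma\|_{\TV}.
\]
\end{lemma}
\begin{proof}
Let $t'=\min(1,t/2)$ and $w=T_{t-t'}\sigma$, so that $\|w\|\le C\|\sigma\|_{\TV}$. Apply~\eqref{eq:master} at time $t'$ with $\ell=\lceil C'\sqrt{\log(1/\eps)}\rceil$. For large $C'$, the remainder is at most $\eps\|\sigma\|_{\TV}$. Both $\ell^{3\ell}$ and $n_\ell$ are at most $\eps^{-\alpha}$ for small $\eps$, and $|Q_nT_t\sigma|$ is nondecreasing in $n$.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $b$ be resolved by $q$. Fix $0<t_0<t$, an integer $k\ge0$, and $0<\beta<1$. There is a constant $C$ such that all $\pi,\pi'\in\mathcal P(M)$, with histograms $\nu_s,\nu'_s$, satisfy
\begin{align}
\|T_t\pi-T_t\pi'\|_{C^k}&\le C\,W_1(\nu_t,\nu'_t)^\beta,\label{eq:holder}\\
\|T_t\pi-T_t\pi'\|_{C^k}&\le C\sup_{t_0\le s\le t}W_1(\nu_s,\nu'_s).\label{eq:lip}
\end{align}
\end{theorem}
\begin{proof}
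Let $\sigma=\pi-\pi'$ and $W=W_1(\nu_t,\nu_t')$. Lemma~\ref{lem:fixed} with $n=\lceil\eps^{-\alpha}\rceil$ and~\eqref{eq:QW} give $\|T_t\sigma\|\le C\eps^{-3\alpha}W+2\eps$. Take $\eps=W$ if $W$ is small and positive, and let $\eps\to0$ if $W=0$. For $\alpha<1/3$, we obtain $\|T_t\sigma\|\le CW^{1-3\alpha}$, a bound that is trivial when $W$ is not small. Every Sobolev norm of $T_t\sigma$ is bounded independently of $\pi,\pi'$. Since $\alpha$ is arbitrary, interpolation and Sobolev embedding prove~\eqref{eq:holder}.

Now let $\overline W$ be the supremum in~\eqref{eq:lip}. Set $\delta=\min(1,(t-t_0)/4)$, $s_j=t_0+2^{1-j}\delta$, and $x_j=\|T_{s_j}\sigma\|$ for $j\ge0$. Apply~\eqref{eq:master} to $w=T_{s_{j+1}}\sigma$, with time $2^{-j}\delta$ and $\ell=8^j$. By~\eqref{eq:QW},
\[
x_j\le K_j\overline W+\eta_jx_{j+1},\qquad K_j=e^{C(j+1)8^j},\qquad \eta_j=Ce^{-c\delta^216^j}.
\]
The sequence $x_j$ is bounded, $\eta_0\cdots\eta_j\to0$, and $\sum_jK_j\eta_0\cdots\eta_{j-1}<\infty$. Iteration therefore gives $x_0\le C\overline W$. As $s_0<t$, smoothing from time $s_0$ to time $t$ proves~\eqref{eq:lip}.
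\end{proof}

\subsection{The DKO in Sensor Coordinates}

We obtain an analogue of Takens' theorem that uses neither tracking nor delays.

\begin{corollary}\label{cor:closure}
Let $b$ be resolved by $q$, and fix $t>0$. The map $J\pi=q\#(T_t\pi)$ is an affine homeomorphism from $\mathcal P(M)$ onto a compact convex set $\mathcal K\subset\mathcal P(\R)$. Moreover:
\begin{enumerate}
\item There is a semigroup of continuous affine maps $\widetilde T_s$ of $\mathcal K$ such that $\nu_{t+s}=\widetilde T_s\nu_t$ for every initial distribution.
\item Every $h\in H$ equals $\tilde h\circ J$ for a unique $\tilde h\in C(\mathcal K)$, and $\mathcal D_sh=\tilde h\circ\widetilde T_s\circ J$.
\item If $\pi$ is random and its law has full support in $\mathcal P(M)$, then the law of the pair $(\nu_t,\nu_{t+s})$ determines $M$ and $T_s$ up to a homeomorphism of the state space, among systems with resolved drift.
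\end{enumerate}
\end{corollary}
\begin{proof}
If $J\pi=J\pi'$, then $T_t(\pi-\pi')=0$ by~\eqref{eq:holder}. Backward uniqueness (Lemma~\ref{lem:back}) gives $T_s(\pi-\pi')=0$ for all $0<s<t$, so $\pi=\pi'$. Thus $J$ is a continuous affine injection of a compact set. The first two claims follow with $\widetilde T_s=JT_sJ^{-1}$. In the third, the support of the law of the pair is the graph of $\widetilde T_s$, which determines $\mathcal K$ and $\widetilde T_s$. For two systems with the same graph, $J'^{-1}J$ is an affine homeomorphism that intertwines their transfer operators at time $s$. It maps extreme points, which are the Dirac measures, to extreme points. Hence it is the pushforward by a homeomorphism.
\end{proof}

\section{Almost Every Drift Is Resolved}\label{sec:proof}

To prove Theorem~\ref{thm:main}, we compute the effect of an oscillating potential, construct $V$, recover the density on a small open set, and then extend the estimate to all of $M$.

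\subsection{The Effect of an Oscillating Potential}

Adding $\nabla V$ to a gradient drift multiplies the equilibrium density by a constant times $e^V$. The next lemma is a counterpart for all solutions and all drifts. Its error is measured in a negative norm of $V$, so it is much smaller than $V$ when $V$ oscillates rapidly.

\begin{lemma}\label{lem:imprint}
Let $b$ and $b'=b+\nabla V$ belong to a bounded set $\mathcal B$ of smooth vector fields. For $0<\tau\le1$,
\[
\|T^{b'}_\tau w-(1+V)T^b_\tau w\|\le C_{\mathcal B}\,\tau^{-d-2}\,\|V\|_{-1/2}\,\|w\|.
\]
\end{lemma}
\begin{proof}
Take smooth $w,\psi$ with $\|w\|=\|\psi\|=1$, and set $u(s)=T^b_sw$ and $\phi(s)=\mathcal S^{b'}_{\tau-s}\psi$. Then
\[
\frac{d}{ds}\langle u,\phi\rangle=-\int_Mu\,\nabla V\cdot\nabla\phi=\int_MV\dv(u\nabla\phi).
\]
Integrate over $[0,\tau]$. On $[\tau/2,\tau]$, use $\Delta\phi=-\partial_s\phi-b'\cdot\nabla\phi$ to write
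\[
\dv(u\nabla\phi)=-\partial_s(u\phi)+\phi A_bu+(\nabla u-ub')\cdot\nabla\phi .
\]
This yields the identity $\langle(1+V)T^b_\tau w-T^{b'}_\tau w,\psi\rangle=\int_MVf$, where
\[
f=\int_0^{\tau/2}\dv(u\nabla\phi)\,ds+(u\phi)(\tau/2)+\int_{\tau/2}^\tau\big[\phi A_bu+(\nabla u-ub')\cdot\nabla\phi\big]\,ds .
\]
By~\eqref{eq:smooth} and Sobolev embedding,
\begin{align*}
\|u(s)\|_{3/2}&\le Cs^{-3/4}, & \|\phi(s)\|_{C^3}&\le C\tau^{-d-2} && (s\le\tau/2),\\
\|\phi(s)\|_{3/2}&\le C(\tau-s)^{-3/4}, & \|u(s)\|_{C^3}&\le C\tau^{-d-2} && (s\ge\tau/2).
\end{align*}
Both singularities are integrable, and $\|g_1g_2\|_{1/2}\le C\|g_1\|_{C^1}\|g_2\|_{1/2}$. Hence $\|f\|_{1/2}\le C\tau^{-d-2}$, and the claim follows by duality and density.
\end{proof}

\subsection{Constructing the Random Potential}\label{sec:potential}

Choose a smooth $\chi\colon M\to[0,1]$, supported in $O\cap\{\nabla q\ne0\}$ and equal to $1$ on a nonempty open set $U$. One integration by parts along $\nabla q/|\nabla q|^2$ gives the first of the following bounds, and interpolation with $L^2$ gives the second:
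\begin{equation}\label{eq:osc}
\|\chi e_k\cos(\xi q)\|_{-1}\le Ck^2\xi^{-1},\qquad
\|\chi e_k\cos(\xi q)\|_{-1/2}\le Ck^2\xi^{-1/2},\qquad \xi\ge1 .
\end{equation}
For each level $\ell\ge1$, define
\[
\tau=2^{-\ell},\qquad N=\tau^{-2d-2},\qquad \Xi=N^{20},\qquad a=\ell^{-\ell}.
\]
Thus $N\Xi=n_\ell$, and $aN^j$ is summable in $\ell$ for every fixed $j$.

Let $G=G^{(\ell)}$ be an $N\times N$ matrix of independent standard Gaussians, conditioned on $\|G\|_F\le2N$. By Markov's inequality, the conditioning event has probability at least $3/4$. We take these matrices independently for different $\ell$, and set
\begin{equation}\label{eq:V}
V_\ell=2a\chi\sum_{j,k=1}^NG_{jk}\cos(j\Xi q)\,e_k,\qquad V=\sum_{\ell\ge1}V_\ell .
\end{equation}
Since $\sum_{j,k}|G_{jk}|\le2N^2$, we have the deterministic bounds
\begin{equation}\label{eq:Vbounds}
\|V_\ell\|_{C^j}\le aN^{C_j},\qquad \|V_\ell\|_{-1/2}\le CaN^{4}\Xi^{-1/2}=CaN^{-6}.
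\end{equation}
Consequently, $V$ and all its subseries lie in one bounded, and hence relatively compact, subset of $C^\infty(M)$. The law of $V$ does not depend on $b_0$.

The randomness enters through the following variant of an argument of Sankar, Spielman, and Teng~\cite{sst}.

\begin{lemma}\label{lem:matrix}
Let $\mathcal W$ be a real vector space of dimension at most $N$, and let $E,F\colon\mathcal W\to\R^N$ be fixed linear maps. With probability at least $1-2/N$,
\[
|Ev|\le a^{-1}N^{5/2}\,|(F+aGE)v|\qquad\text{for all }v\in\mathcal W.
\]
\end{lemma}
\begin{proof}
Choose a basis $(v_i)$ of $\mathcal W$ such that $Ev_1,\dots,Ev_r$ are orthonormal and $Ev_i=0$ for $i>r$. Put $z_i=(F+aGE)v_i$. First suppose that $G$ is not conditioned. The vectors $GEv_i$, $i\le r$, are then independent standard Gaussians. For $i\le r$, the vectors $z_j$ with $j\ne i$ span a proper subspace of $\R^N$ that is independent of $z_i$. Projecting onto a unit normal shows that the distance from $z_i$ to this subspace is below $aN^{-2}$ with probability at most $N^{-2}$. Outside an event of probability $1/N$, every $v=\sum_ix_iv_i$ therefore satisfies
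\[
|(F+aGE)v|\ge aN^{-2}\max_{i\le r}|x_i|\ge aN^{-5/2}|Ev|.
\]
Conditioning multiplies the failure probability by at most $4/3$.
\end{proof}

\subsection{Recovering the Density on a Small Set}

\begin{proposition}\label{prop:local}
Fix a smooth $b_0$, and let $b'=b_0+\nabla V$ with $V$ as in~\eqref{eq:V}. Almost surely, for all sufficiently large $\ell$ and all $w\in L^2(M)$,
\begin{equation}\label{eq:local}
\|T^{b'}_\tau w\|_{L^2(U)}\le\ell^{2\ell}\,|Q_{n_\ell}T^{b'}_\tau w|+\tau\|w\|,\qquad\tau=2^{-\ell}.
\end{equation}
\end{proposition}
\begin{proof}
Fix a large $\ell$ and condition on all the other levels. Then $b=b'-\nabla V_\ell$ is fixed, and only $G=G^{(\ell)}$ is random. By~\eqref{eq:Vbounds}, both drifts lie in a fixed bounded set. All constants below, and the meaning of ``large $\ell$,'' are therefore deterministic. Let $\|w\|=1$, and write $u=T^b_\tau w$ and $u'=T^{b'}_\tau w$. Define $E,F\colon L^2(M)\to\R^N$ by
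\[
(Ev)_k=\int_M\chi e_kv,\qquad (Fv)_j=\int_M\cos(j\Xi q)\,v .
\]
We have $\|E\|\le1$, $\|F\|\le C\sqrt N$, and $|Fv|\le|Q_{n_\ell}v|$.

\emph{Step 1: the histogram contains the term $aGEu$.} Lemma~\ref{lem:imprint} and~\eqref{eq:Vbounds}, together with $\tau^{-d-2}\le N$, give
\begin{equation}\label{eq:uu}
\|u'-(1+V_\ell)u\|\le CaN^{-5}.
\end{equation}
To compute $F(V_\ell u)$, use
\[
2\cos(j\Xi q)\cos(j'\Xi q)=\cos((j-j')\Xi q)+\cos((j+j')\Xi q).
\]
The terms of frequency zero add up to $aGEu$. Every other term has frequency at least $\Xi$ in absolute value. By~\eqref{eq:osc}, these other terms contribute at most $CaN^4\Xi^{-1}\|u\|_1$ to each coordinate, and $\|u\|_1\le C\tau^{-1/2}$. With~\eqref{eq:uu}, this shows that
\begin{equation}\label{eq:signal}
|Fu'-(F+aGE)u|\le CaN^{-4}.
\end{equation}

\emph{Step 2: $u$ is within $a^2$ of a space of dimension at most $N$.} Let $k=\ell^2$ and $p=\tau^{-2d}$. By~\eqref{eq:weyl} and~\eqref{eq:smooth}, for large $\ell$,
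\[
\|(I-\Pi_p)T^b_{\tau/k}\|\le Cp^{-1/d}(k/\tau)^{1/2}=C\ell\tau^{3/2}\le e^{-1}.
\]
The operator
\[
L=(T^b_{\tau/k})^k-\big((I-\Pi_p)T^b_{\tau/k}\big)^k
\]
is a telescoping sum of $k$ operators of rank at most $p$. Its range $\mathcal W$ thus has dimension at most $kp\le N$, and it does not depend on $G$ or $w$. Moreover, $\|u-Lw\|\le e^{-\ell^2}\le a^2$.

\emph{Step 3: inverting the random matrix.} Apply Lemma~\ref{lem:matrix} to $\mathcal W$. On an event of probability at least $1-2/N$, which does not depend on $w$, we may use its conclusion with $v=Lw$. By Step 2, \eqref{eq:signal}, and $\|F+aGE\|\le CN$,
\[
|Eu|\le a^{-1}N^{5/2}\big(|Fu'|+CaN^{-4}+CNa^2\big)+a^2\le\ell^{2\ell}|Fu'|+CN^{-1}
\]
for large $\ell$. Since $|Eu|=\|\Pi_N(\chi u)\|$, we also have
\[
\|\chi u\|\le|Eu|+CN^{-1/d}\|u\|_1\le|Eu|+C\tau^{3/2}.
\]
Finally, $\|u'-u\|\le aN^{C}$ by~\eqref{eq:Vbounds} and~\eqref{eq:uu}. For large $\ell$, the three errors $CN^{-1}$, $C\tau^{3/2}$, and $aN^C$ sum to at most $\tau$, which gives~\eqref{eq:local}.

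The drifts satisfying~\eqref{eq:local} for all $w$ form a closed set, so this is a measurable event. It fails with probability at most $2/N$, which is summable in $\ell$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{From a Small Set to the Whole Manifold}

For $w\ne0$ and $0<t\le1$, we measure the decay of the solution by
\begin{equation}\label{eq:R}
R=1+\log^+\big(\|w\|/\|T_tw\|\big).
\end{equation}
Lemma~\ref{lem:back} in the appendix shows that $R$ is finite and that
\begin{equation}\label{eq:back}
\|T_{t-\tau}w\|\le e^{CR\tau/t}\,\|T_tw\|,\qquad0\le\tau\le t/2.
\end{equation}
The next lemma uses the classical device of adding a variable to obtain an elliptic equation~\cite{lin,lr}.

\begin{lemma}\label{lem:uc}
For every smooth drift, there is $C_1$ such that $\|T_tw\|\le e^{C_1\sqrt R/t}\,\|T_tw\|_{L^2(U)}$ for all $w\ne0$ and $0<t\le1$.
\end{lemma}
\begin{proof}
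Let $u=T_tw$ and $\tau=t/(2\sqrt R)$. Since $A^kT_\tau=(AT_{\tau/k})^k$, the bounds~\eqref{eq:smooth} and~\eqref{eq:back} give $\|A^ku\|\le(Ck/\tau)^ke^{C\sqrt R}\|u\|$. As $k^k/(2k+1)!\le1/k!$, the series
\[
v(\cdot,y)=\sum_{k\ge0}\frac{y^{2k+1}}{(2k+1)!}(-A)^ku
\]
converges for all $y$, and $\|v(\cdot,y)\|\le e^{C\sqrt R/t}\|u\|$ for $|y|\le2$. It solves $\partial_y^2v+Av=0$ with $v(\cdot,0)=0$ and $\partial_yv(\cdot,0)=u$. Hence~\eqref{eq:cauchy} gives
\[
\|u\|\le C\|u\|_{L^2(U)}^\theta\big(e^{C\sqrt R/t}\|u\|\big)^{1-\theta}.
\]
Rearranging, and using $\sqrt R/t\ge1$ to absorb the constant, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a drift $b_0+\nabla V$ for which~\eqref{eq:local} holds at all levels $\ell\ge\ell_0$. Let $w\ne0$, $0<t\le1$, and $u=T_tw$. Let $C_2\ge\ell_0$ be a large constant that does not depend on $w$ or $t$.

Suppose first that $\ell\ge C_2\sqrt R/t$. Then $\tau=2^{-\ell}\le t/2$, $R\tau/t\le\ell^22^{-\ell}\le2$, and $e^{C_1\sqrt R/t}\le2^{\ell/2}$. Apply~\eqref{eq:local} to $T_{t-\tau}w$, whose norm is at most $C\|u\|$ by~\eqref{eq:back}. With Lemma~\ref{lem:uc}, this gives
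\[
\|u\|\le2^{\ell/2}\big(\ell^{2\ell}|Q_{n_\ell}u|+C2^{-\ell}\|u\|\big).
\]
For large $C_2$, the last term can be absorbed on the left, and $\|u\|\le\ell^{3\ell}|Q_{n_\ell}u|$.

Otherwise, $R>t^2\ell^2/C_2^2$. By~\eqref{eq:R} and $\|u\|\le C\|w\|$, we then have
\[
\|u\|\le Ce^{-R}\|w\|\le Ce^{-t^2\ell^2/C_2^2}\|w\|.
\]
So~\eqref{eq:master} holds in both cases, and $b_0+\nabla V$ is almost surely resolved.

For fixed $C,c$, the drifts satisfying~\eqref{eq:master} form a closed set, so the resolved drifts form a Borel set. The random field $\nabla V$ shows that this set is prevalent among all smooth fields, and among gradient fields.
\end{proof}

\section{Spectral Convergence of the DMD Approximation}\label{sec:dmd}

We now estimate the spectrum from finitely many sensor readings. The algorithm is not given $M$, $d$, $b$, $q$, or the initial distributions.

\subsection{Finite-Dimensional Approximation from Sensor Readings}

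Fix $\Delta t>0$ and write $T=T_{\Delta t}$. As in~\cite{oty}, let $\pi_1,\dots,\pi_m$ be independent samples from a probability measure $\mathbf P$ on $\mathcal P(M)$. In place of the density condition used there, we assume that, for some $p\ge0$ and $c>0$,
\begin{equation}\label{eq:rich}
\int\Big(\int_M\phi\,d\pi\Big)^2d\mathbf P(\pi)\ge c\|\phi\|_{-p}^2\qquad\text{for all real }\phi\in C^\infty(M).
\end{equation}
For example,~\eqref{eq:rich} holds with $p=0$ if $\pi$ is the empirical measure of any fixed number of independent points whose common density is bounded below by a positive constant.

Each population is measured at times $\Delta t$ and $2\Delta t$. Given the $\pi_j$, each batch consists of $K$ independent readings. The dependence between batches is arbitrary, so the two measurements may use the same particles or different ones. Algorithm~\ref{alg:dmd} is the DMD algorithm of~\cite{oty} with the observables $h_i(\pi)=\int\cos(iq)\,d\pi$ and a truncated pseudoinverse.

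\begin{algorithm}[ht]
\caption{DMD for the DKO from One Sensor}\label{alg:dmd}
\begin{algorithmic}[1]
\State For $1\le j\le m$, collect $K$ readings $y_{jk}\sim q\#(T\pi_j)$ and $K$ readings $y'_{jk}\sim q\#(T^2\pi_j)$.
\State Form the $n\times m$ matrices $\widehat\Psi_{ij}=\frac1K\sum_k\cos(iy_{jk})$ and $\widehat\Phi_{ij}=\frac1K\sum_k\cos(iy'_{jk})$.
\State Let $Z$ be the pseudoinverse of $\widehat\Psi$ after its singular values below $\eps$ are set to zero.
\State \Return $D=\widehat\Phi Z$.
\end{algorithmic}
\end{algorithm}

\subsection{A Finite-Sample Bound for the Eigenvalues}

The operator $\mathcal S_{\Delta t}$ is compact. Fix $\varrho>0$ that is not the modulus of one of its eigenvalues. List the eigenvalues of modulus greater than $\varrho$ as $\lambda_1,\dots,\lambda_L$, with algebraic multiplicity, and let $\kappa_j$ be the size of the largest Jordan block for $\lambda_j$.

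\begin{theorem}\label{thm:dmd}
Suppose that $b$ is resolved by $q$ and that $\mathbf P$ satisfies~\eqref{eq:rich}. Fix $0<\alpha<1/2$, and run Algorithm~\ref{alg:dmd} with
\[
m=n=\lceil\eps^{-\alpha}\rceil,\qquad K=\lceil\eps^{-2-6\alpha}\rceil .
\]
There are $C,c>0$ such that the following holds for all sufficiently small $\eps$, with probability at least $1-\exp(-\eps^{-c})$. The matrix $D$ has exactly $L$ eigenvalues of modulus greater than $\varrho$, counted with algebraic multiplicity, and they can be ordered so that
\[
|\widehat\lambda_j-\lambda_j|\le C\eps^{(1-\alpha)/\kappa_j},\qquad1\le j\le L.
\]
\end{theorem}
\begin{proof}
Write $Q=Q_n$, and let $Xx=\sum_jx_j\pi_j$ for $x\in\R^m$. Then $\|Xx\|_{\TV}\le\sqrt m\,|x|$, and $\|Q\|\le C\sqrt n$ on $L^2(M)$. As in realization theory~\cite{hk}, the exact data matrices factor: $\Psi=QTX$ and $\Phi=QT^2X$.

\emph{Step 1: two events of high probability.} By Hoeffding's inequality, a given entry of $\widehat\Psi-\Psi$ or $\widehat\Phi-\Phi$ exceeds $\eps^{1+2\alpha}/2$ in modulus with probability at most $2\exp(-\eps^{-2\alpha}/8)$. If no entry does, then
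\begin{equation}\label{eq:noise}
\|\widehat\Psi-\Psi\|\le\eps^{1+\alpha},\qquad\|\widehat\Phi-\Phi\|\le\eps^{1+\alpha}.
\end{equation}
Next, let $r=\lfloor m^{1/(2p+4)}\rfloor$ and $\zeta_j=(\int e_k\,d\pi_j)_{k\le r}$. By~\eqref{eq:weyl} and~\eqref{eq:rich}, $|\zeta_j|^2\le Cr^3$ and $\mathbb E[\zeta_j\zeta_j^\top]\succeq cr^{-2p}I$. The matrix Chernoff bound~\cite[Thm.~1.1]{tropp} gives
\[
\sum_{j=1}^m\zeta_j\zeta_j^\top\succeq\tfrac12cmr^{-2p}I\succeq I
\]
except with probability at most $r\exp(-c'mr^{-2p-3})\le re^{-c'r}$. We work on the intersection of these two events, which has the stated probability.

On it, for every $w$ with $\|w\|\le1$, there is $x\in\R^m$ with $|x|\le1$ such that $w-Xx$ annihilates $e_1,\dots,e_r$. By~\eqref{eq:weyl} and~\eqref{eq:smooth}, with a fixed large $s$,
\begin{equation}\label{eq:reach}
\|Tw-TXx\|\le C_s\|w-Xx\|_{-d-s}\le C_sr^{-s/d}\sqrt m\le\eps^2 .
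\end{equation}

\emph{Step 2: lifting $D$ to the state space.} Lemma~\ref{lem:fixed} and~\eqref{eq:noise} give
\begin{equation}\label{eq:obs}
\|TXx\|\le C\eps^{-\alpha}\big(|\widehat\Psi x|+\eps|x|\big)\qquad\text{for all }x\in\R^m.
\end{equation}
The matrices $Z\widehat\Psi$ and $\widehat\Psi Z$ are orthogonal projections, $\|Z\|\le1/\eps$, and $\|\widehat\Psi(I-Z\widehat\Psi)\|\le\eps$. Define
\[
B=TXZ,\qquad Y=(\widehat\Phi-\Phi)Z,\qquad\text{so that}\qquad D=QTB+Y .
\]
By~\eqref{eq:obs} and~\eqref{eq:noise},
\begin{equation}\label{eq:BY}
\|B\|\le C\eps^{-\alpha},\qquad\|Y\|\le\eps^\alpha .
\end{equation}
Given $\|w\|\le1$, choose $x$ as in~\eqref{eq:reach}. Then $QTw=\widehat\Psi x+\rho$ with $|\rho|\le\eps^{1+\alpha}+C\sqrt n\,\eps^2\le\eps$. In particular, $|ZQTw|\le2$. Also,
\[
Tw-BQTw=(Tw-TXx)+TX(I-Z\widehat\Psi)x-B\rho .
\]
We bound the three terms by~\eqref{eq:reach}, \eqref{eq:obs}, and~\eqref{eq:BY}, respectively. It follows that
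\begin{equation}\label{eq:lift}
\|BQT-T\|\le C\eps^{1-\alpha},\qquad\|YQT\|\le2\eps^{1+\alpha}.
\end{equation}

\emph{Step 3: comparing the spectra.} We complexify all spaces. The matrix $D$ is the product of the row $(QT,\ \eps^{1/2}I)$ and the column $(B,\ \eps^{-1/2}Y)$. Reversing the factors preserves nonzero eigenvalues and their algebraic multiplicities, and produces the operator
\[
\mathcal M=\begin{pmatrix}BQT&\eps^{1/2}B\\ \eps^{-1/2}YQT&Y\end{pmatrix}\quad\text{on }L^2(M)\oplus\mathbb C^n .
\]
By~\eqref{eq:BY} and~\eqref{eq:lift}, $\|\mathcal M-(T\oplus0)\|\to0$ as $\eps\to0$. The real operators $T$ and $\mathcal S_{\Delta t}$ are adjoint, so they have the same nonzero eigenvalues and Jordan blocks. Take small disjoint discs in $\{|z|>\varrho\}$ around the distinct $\lambda_j$. On the rest of $\{|z|\ge\varrho\}$, the resolvent of $T\oplus0$ is bounded uniformly in $n$. For small $\eps$, the operator $\mathcal M$ therefore has no spectrum there, and its Riesz projection for each disc has the same rank as that of $T$. This proves the count.

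Finally, let $z$ be an eigenvalue of $\mathcal M$ in the disc around $\lambda_j$. Since $\|Y\|\le\varrho/2$, eliminating the second component shows that $z$ is an eigenvalue of
\[
BQT+B(z-Y)^{-1}YQT .
\]
This operator is within $C\eps^{1-\alpha}$ of $T$. Hence either $z=\lambda_j$ or $\|(z-T)^{-1}\|\ge c\eps^{\alpha-1}$. In the disc, $\|(z-T)^{-1}\|\le C|z-\lambda_j|^{-\kappa_j}$, and the error bound follows.
\end{proof}

The algorithm uses $\mathcal N=2mK=O(\eps^{-2-7\alpha})$ readings. For a semisimple eigenvalue, and thus for each nonzero eigenvalue of a reversible diffusion, the error is $O(\mathcal N^{-(1-\alpha)/(2+7\alpha)})$. The exponent tends to $1/2$ as $\alpha\to0$, in every dimension.

\section{Examples}\label{sec:examples}

We give three examples that show where the results stop, and compare Algorithm~\ref{alg:dmd} with DMD for the SKO. Let $d\ge2$. Using $q$ as a coordinate near a regular point, one finds a smooth $u_*\ne0$ with $q\#u_*=0$.

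\subsection{Symmetric and Deterministic Systems}

For Brownian motion on a flat torus with $q=\cos x_1$, translating $\pi$ in the $x_2$ direction changes no histogram. Thus Theorem~\ref{thm:main} cannot hold for every drift.

The noise is also needed. For a smooth deterministic flow, $T_t$ is a bijection of $\mathcal P(M)$. The normalized positive and negative parts of $u_*$ are then two attainable distributions at time $t$ with the same histogram.

\subsection{One Histogram Does Not Give a Lipschitz Bound}

No drift satisfies~\eqref{eq:holder} with $\beta=1$. By homogeneity, such a bound would control $\|T_tw\|$ by the dual Lipschitz norm of $q\#(T_tw)$ for every $w\in L^2(M)$ of mean zero. Since $\mathcal S_t$ is injective (Lemma~\ref{lem:back}) and $T_t$ preserves integrals, the functions $T_tw$ are dense among mean-zero functions. Letting $T_tw\to u_*$ would give $u_*=0$. The range of exponents in~\eqref{eq:holder} is therefore optimal.

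\subsection{Comparison with DMD for the SKO}\label{sec:sko}

Let $b=\nabla V_0$, with invariant measure $\mu\propto e^{V_0}$. On $L^2(\mu)$, the operator $\mathcal S=\mathcal S_{\Delta t}$ is positive, injective, and of trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi$ project onto the functions of $q$. We have $\Pi\ne I$, because $\Pi(u_*e^{-V_0})=0$. Therefore $\operatorname{tr}(\Pi\mathcal S\Pi)<\operatorname{tr}\mathcal S$, and for some $k$ the $k$th eigenvalue of $\Pi\mathcal S\Pi$ equals $\lambda_k-\delta$ with $\delta>0$.

By the ergodic theorem, DMD along a tracked trajectory converges to the compression of $\mathcal S$ to the span of the dictionary. If the dictionary consists of functions of $q$, the min--max principle shows that the $k$th eigenvalue of the limit is at most $\lambda_k-\delta$, however large the dictionary is. In contrast, Algorithm~\ref{alg:dmd} recovers $\lambda_k$ for almost every gradient drift. The difference is that its inputs are distributions that have already been smoothed by the dynamics, and the sensor is injective on these.

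\section{Future Directions}\label{sec:future}

The argument leaves several questions open.

\begin{description}
\item[Effective constants:] The potential~\eqref{eq:V} encodes the hidden variables at very small amplitudes. Useful sample sizes would require a quantitative measure of how strongly these variables are coupled to the sensor.

\item[Specific models:] Prevalence does not decide whether a given drift is resolved. In particular, our proof gives no criterion for real-analytic drifts or for a prescribed finite-dimensional family.

\item[Degenerate noise and interactions:] Lemmas~\ref{lem:imprint} and~\ref{lem:uc} use ellipticity and linearity. Versions for kinetic Langevin equations and for mean-field systems would require new estimates.
\end{description}

\appendix
\section{The Backward Estimate}

For completeness, we prove~\eqref{eq:back} by the Dirichlet quotient method of Bardos and Tartar~\cite{bt}.

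\begin{lemma}\label{lem:back}
For every smooth drift and every $t>0$, the operators $T_t$ and $\mathcal S_t$ are injective on $L^2(M)$. Moreover,~\eqref{eq:back} holds for all $w\ne0$ and $0<t\le1$, with $C$ depending only on $M$ and $b$.
\end{lemma}
\begin{proof}
Let $u(s)=T_sw$ with $w\ne0$. Then $\partial_su=\Delta u+f$, where $f=-\dv(bu)$ satisfies $\|f\|\le C\|u\|_1$ and, after integrating by parts, $|\langle f,u\rangle|\le C\|u\|^2$. On the maximal interval $(0,s_*)$ on which $u\ne0$, define
\[
\Lambda=\|\nabla u\|^2/\|u\|^2,\qquad z=-\Delta u-\Lambda u .
\]
Since $\langle z,u\rangle=0$, differentiation gives
\[
\Lambda'=\frac{2\langle z,f\rangle-2\|z\|^2}{\|u\|^2}\le\frac{\|f\|^2}{2\|u\|^2}\le C(\Lambda+1),
\qquad
\big|(\log\|u\|)'+\Lambda\big|\le C .
\]
If $s_*$ were finite, the first inequality would bound $\Lambda$ near $s_*$, and the second would give $u(s_*)\ne0$. Hence $s_*=\infty$ and $T_t$ is injective. The same argument with $f=b\cdot\nabla u$ applies to $\mathcal S_t$.

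For $t\le1$, the second inequality gives $\int_0^t(\Lambda+1)\,ds\le CR$. The first gives $\Lambda(s)+1\le C(\Lambda(s')+1)$ whenever $0<s'\le s\le1$. Averaging over $s'\in(0,t/2)$, we find $\Lambda(s)+1\le CR/t$ on $[t/2,t]$. Integrating the second inequality over $[t-\tau,t]$ now proves~\eqref{eq:back}.
\end{proof}

\end{document}
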